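# Blind Sparse Control of Network Opinion in Undirected Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DeGroot opinion dynamics on an undirected, unweighted Erdős–Rényi graph with $N$ nodes and edge probability $p\le 1/2$. An external agent influences one admissible group of $s$ people per step, and must choose the groups without seeing the graph. We assume that $Np$ and $N/s$ exceed a large power of $\log N$, and that the groups are drawn independently from a distribution covering all individuals equally. This includes unconstrained, piece-wise and block sparsity. With high probability, such a schedule controls the network in $(1+o(1))N/s$ steps, which is asymptotically the fewest possible. For horizons from this time up to $N^2$, we determine every eigenvalue of its Gramian within a factor $e^{o(N/s)}$. The answer does not depend on the sparsity pattern, and the worst-case energy is $\big((e+o(1))Np/(1-p)\big)^{N/s}$. On these horizons, no $s$-sparse schedule, even one computed from the graph, enlarges the reachable volume by more than a factor $e^{o(N^2/s)}$.

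**Keywords.** Opinion dynamics, sparse control, Erdős–Rényi graph, controllability Gramian, matrix concentration

## 1. Introduction

An external agent wants to move the opinions of $N$ people, linked by an Erdős–Rényi graph, to a prescribed state. She can contact only $s$ people at a time, and each group she contacts must belong to a family $\mathcal U$ of admissible supports. Suppose that she also has to book all her visits before she sees the graph.

We use the model of Joseph, Nettasinghe, Krishnamurthy and Varshney [1]:
$$x_t=\bar A x_{t-1}+u_t,\qquad \operatorname{Supp}(u_t)\subseteq S_t\in\mathcal U, \tag{1.1}$$
where $\bar A$ is the row-normalized adjacency matrix. They bound the probability that some schedule $S_1,S_2,\dots$ controls (1.1) in finite time. Their bounds rank the patterns: unconstrained sparsity comes first, then piece-wise sparsity, then block sparsity.

This leads to a quantitative question: *how much time and energy does the agent lose by obeying the pattern and by choosing her groups at random?* We show that she loses nothing to leading order.

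**Theorem 1.1 (Informal statement of main results).** *Let the graph be undirected and unweighted, with $p\le1/2$, and let $Np$ and $N/s$ exceed a large power of $\log N$. Draw the groups independently of each other and of the graph, from any distribution that covers each individual with probability $s/N$. For horizons up to $N^2$, the following hold with high probability.*

*(a) Time: $(1+o(1))N/s$ steps suffice for controllability.*

*(b) Energy: at any given horizon from that time on, the logarithms of the Gramian eigenvalues follow an explicit profile up to $o(N/s)$. In particular, the worst-case energy is $\big((e+o(1))Np/(1-p)\big)^{N/s}$.*

*(c) Optimality: for every $k$, no $s$-sparse schedule increases the product of the $k$ largest Gramian eigenvalues by more than a factor $e^{o(N^2/s)}$.*

The theorem has three notable features.

- The pattern does not appear in the answer. A family of $N/s$ disjoint blocks does as well as the family of all $\binom Ns$ groups.
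- There is no coupon-collector loss. When control becomes possible, an expected fraction $1/e+o(1)$ of the population has never been contacted.
- Part (c) allows competitors that know the graph and the deadline and ignore the pattern.

The proof follows the directions in which the Gramian is small. A monotonicity argument shows that they form an almost invariant subspace for the square of the dynamics. A concentration argument shows that every such subspace is spread evenly over the admissible groups. A random group therefore wastes almost none of its $s$ inputs.

### 1.1. Practical context and examples

In the marketing example of [1], each salesperson works in one region, which gives piece-wise sparsity. In the campaign example, a candidate visits one district at a time, which gives block sparsity. Itineraries of this kind may have to be fixed long before the network is measured. Only the supports are chosen blindly in this paper. The amplitudes are computed afterwards from the graph and the target.

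### 1.2. Related work

Joseph and Murthy [2] characterize sparse controllability and bound the number of steps needed. The algorithms in [3, 4] compute $s$-sparse schedules from the system matrices, without pattern constraints. Random schedules are studied by Siami, Olshevsky and Jadbabaie [5] and, for the dual sampling problem, by Huang, Needell and Tang [6]. Their random sampling guarantees in dimension $N$ use order $N\log N$ node–time pairs, with probabilities adapted to the system. On our graphs, $(1+o(1))N$ pairs suffice. They need no adaptation and may come in rigid blocks.

For fixed control nodes, Pasqualetti, Zampieri and Bullo [7] prove exponential lower bounds on the energy, and Yan et al. [8] report exponential scaling in continuous time. O'Rourke and Touri [9] prove single-node controllability for dense random graphs. Preciado and Rahimian [10] find the Gramian spectrum of fully actuated Wigner systems. I know of no earlier determination of the Gramian spectrum for blind sparse schedules.

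Several ideas in the proofs are borrowed. The log-determinant balance is the volume argument behind data-rate theorems [11]. The monotone quantity in Appendix B.3 is a relative of the one in Brockett's double-bracket flow [12]. Averaging over a unitary evolution is the standard device of quantum ergodicity [13], and relabeling of vertices is used for a related purpose in [14].

**Organization.** Section 2 gives the model. Section 3 treats general symmetric systems, and Section 4 specializes to Erdős–Rényi graphs. The proofs are in the appendices.

**Notation.** The letters $C,c$ denote positive absolute constants, and "whp" means with probability $1-o(1)$ as $N\to\infty$.

| Symbol | Meaning |
|---|---|
| $K,\ \nu,\ d$ | $N/s$, $\ Np/(1-p)$, $\ Np(1-p)$ |
| $\lambda_k,\ \sigma_k$ | $k$th largest eigenvalue, $k$th largest singular value |
| $P_S,\ Y_{SS}$ | coordinate projection onto $S$, principal submatrix on $S$ |
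| $[X,Y]$ | $XY-YX$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | operator norm, Frobenius norm |

## 2. Opinion Dynamics Model

### 2.1. Random graph model

The adjacency matrix $A$ is symmetric, with zero diagonal and independent $\mathrm{Ber}(p)$ entries above the diagonal. If $D$ is the diagonal matrix of degrees, then $\bar A=D^{-1}A$. This is the undirected model of [1] with equal weights. In our range of $p$, whp no vertex is isolated.

### 2.2. Sparsity model

**Definition 2.1 (Blind schedule).** A distribution $\mu$ on $s$-subsets of $\{1,\dots,N\}$ is *balanced* if $\mathbb P_{S\sim\mu}(i\in S)=s/N$ for every $i$. A *blind schedule* consists of independent samples from a fixed balanced distribution, independent of the graph.

The uniform distribution is balanced on each of the three families in [1]:

- *unconstrained:* all $s$-subsets;
- *piece-wise:* sets with $s/m$ elements in each of $m$ equal pieces;
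- *block:* unions of $s/m$ blocks from a partition into blocks of size $m$.

Any family containing a partition of the population also carries a balanced distribution.

### 2.3. Control energy

For a state matrix $\Phi$ and a schedule, the Gramian is
$$W_T(\Phi)=\sum_{t=1}^T\Phi^{T-t}P_{S_t}(\Phi^{T-t})^\top .$$
The schedule controls the system in $T$ steps exactly when $W_T$ is invertible. The least value of $\sum_t\|u_t\|^2$ that produces $x_T-\Phi^Tx_0=z$ is then $z^\top W_T^{-1}z$. Thus the worst-case energy for a unit displacement is $\mathcal E_T=1/\lambda_N(W_T)$. The volume reachable with unit energy is proportional to $(\det W_T)^{1/2}$.

## 3. General Results for Symmetric Systems

In this section $B$ is a real symmetric invertible matrix with $\|B\|\le1$, and $W_T=W_T(B)$. Put
$$G=-\log B^2\succeq0,\qquad \rho=\sigma_2(B),\qquad h_k=\frac2s\sum_{i\le k}\log\frac1{\sigma_i(B)} .$$
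We first record limits that apply to all schedules. Parts (b) and (c) adapt the arguments of [7] and [11], respectively.

**Proposition 3.1.** *Every schedule with $|S_t|\le s$ satisfies the following.*

*(a) For all $k$ and $T$,*
$$\sum_{i\le k}\log\lambda_i(W_T)\le-\sum_{i\le k}h_i+N\|G\|+N\log T .$$

*(b) If $\rho<1$, then $\lambda_N(W_T)\le\rho^{2\lfloor (N-2)/s\rfloor}/(1-\rho^2)$.*

*(c) If the schedule is infinite, then $\limsup_{T\to\infty}\mathcal E_T\ge e^{-\|G\|}(e^{h_N}-1)$.*

*Proof.* See Appendix A. ∎

A blind schedule need not approach these limits. If $B$ is a multiple of the identity and $s=1$, it must contact everyone, which takes about $N\log N$ steps. The next condition excludes such behavior.

**Definition 3.2 (Spreading).** Let $\mu$ be balanced. The pair $(B,\mu)$ is *$(\varepsilon,\Gamma)$-spreading* if every real symmetric $Y$ satisfies
$$K\,\mathbb E_{S\sim\mu}\|Y_{SS}\|_F^2\le\frac{(\operatorname{tr}Y)^2}N+\varepsilon\|Y\|_F^2+\Gamma\|[Y,G]\|_F^2. \tag{3.1}$$

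In words, a matrix that almost commutes with $G$ looks like a multiple of the identity on a random group.

**Theorem 3.3 (Gramian spectrum of a blind schedule).** *Let $N$ exceed an absolute constant, let $\rho\le1/2$, and let $\ell\ge\max\{\log N,\|G\|\}$. Suppose that $(B,\mu)$ is $(\ell^{-23},\Gamma)$-spreading, where $\Gamma\ge1$ and $K\ge\Gamma\ell^{50}$. Put*
$$T_0=\left\lceil\frac{h_N+K/\ell}{2\log(1/\rho)}\right\rceil,\qquad T_1=T_0+\lceil K/\ell^2\rceil .$$
*For each $T$ with $T_1\le T\le N^2$, with probability at least $1-1/\ell$ the blind schedule satisfies*
$$|\log\lambda_k(W_T)+h_k|\le K/\ell\qquad\text{for all }1\le k\le N.$$

*Proof.* See Appendix B. ∎

## 4. Blind Control of Opinions in an Undirected Graph

Now $W_T=W_T(\bar A)$, and the parameters $p,s,\mu,T$ may depend on $N$. We assume
$$\frac{(\log N)^{C_0}}N\le p\le\frac12,\qquad 1\le s\le\frac N{(\log N)^{C_0}}, \tag{4.1}$$
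where $C_0=1000$. This exponent has not been optimized.

For $y\in[0,1]$, define the semicircle quantile $q(y)\in[0,2]$ by $\frac1\pi\int_{q(y)}^2\sqrt{4-z^2}\,dz=y$, and set
$$\psi(x)=\int_0^x\log\frac{\nu}{q(y)^2}\,dy .$$
The mean of $\log|z|$ under the semicircle law is $-1/2$, so $\psi(1)=\log\nu+1$.

**Theorem 4.1 (Blind control of network opinion).** *Assume (4.1), and let $(1+3/\log\nu)K\le T\le N^2$. For every balanced $\mu$, whp the blind schedule controls (1.1) in $T$ steps and*
$$\log\lambda_k(W_T)=-K\big(\psi(k/N)+o(1)\big)\quad\text{uniformly in }1\le k\le N. \tag{4.2}$$
*In particular, $\mathcal E_T^{1/K}=(e+o(1))\nu$ and, uniformly in $k$,*
$$\sum_{i\le k}\log\lambda_i(W_T)=-NK\int_0^{k/N}\psi(x)\,dx+o(NK). \tag{4.3}$$

**Theorem 4.2 (Optimality).** *Assume (4.1). Whp the following hold simultaneously for all schedules with $|S_t|\le s$, including schedules that depend on the graph.*

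*(a) For all $T\le N^2$ and all $k$, relation (4.3) holds with "$\le$".*

*(b) For all $T$, $\mathcal E_T^{1/K}\ge(1/4-o(1))\nu$.*

*(c) For an infinite schedule, $\limsup_{T\to\infty}\mathcal E_T^{1/K}\ge(e-o(1))\nu$.*

*Proofs.* See Appendix C. ∎

### 4.1. Dependence on parameters

- *Sparsity $s$.* Since $\operatorname{rank}W_T\le sT$, every schedule needs at least $N/s$ steps. Both the time and the logarithm of the energy are asymptotically proportional to $1/s$.
- *Edge probability $p$.* The network is controllable whp throughout (4.1), but the cost grows with $p$. Averaging over more neighbors erases earlier inputs faster.
- *Knowledge of the graph.* By Theorem 4.2(b), it cannot change the leading term $K\log\nu$ of $\log\mathcal E_T$. By part (c), no single schedule lowers the constant $e$ at all large deadlines. A fixed set of leaders lowers it at no deadline, because its energy is nonincreasing in $T$.

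### 4.2. Design of sparse inputs

No search over supports is needed. To reach $x_f$, the agent samples $S_1,\dots,S_T$ and applies
$$u_t=P_{S_t}(\bar A^{T-t})^\top W_T^{-1}(x_f-\bar A^Tx_0).$$
The same supports serve all initial and final states.

## 5. Conclusion

In the range (4.1), a blind schedule under any balanced pattern is asymptotically optimal in time and in logarithmic reachable volume. Its Gramian spectrum is given by (4.2). The proof uses symmetry and equal weights, so it does not cover the directed and weighted models of [1]. It also leaves open whether a schedule tuned to one deadline can replace $e$ by a smaller constant, which would have to be at least $1/4$.

## Appendix A. Proof of Proposition 3.1

We use $W_t=P_{S_t}+BW_{t-1}B$ with $W_0=0$.

(a) Let $\pi_m$ denote the product of the $m$ largest eigenvalues. For $t\le T$ we have $\|W_t\|\le T$. Weyl's inequality gives $\lambda_{i+s}(W_t)\le\lambda_i(BW_{t-1}B)$. Horn's product inequality then gives, for $m>s$,
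$$\pi_m(W_t)\le T^se^{-sh_{m-s}}\pi_{m-s}(W_{t-1}).$$
Put $h_m=0$ for $m\le0$ and iterate. Since $h_m$ is nondecreasing,
$$\log\pi_k(W_T)\le k\log T-s\sum_{n\ge1}h_{k-ns}\le k\log T-\sum_{i\le k-s}h_i .$$
The omitted terms $h_{k-s+1},\dots,h_k$ sum to at most $sh_N\le N\|G\|$.

(b) Put $n=\lfloor(N-2)/s\rfloor$. Choose a unit vector $x$ orthogonal to an eigenvector of $B$ of largest modulus and to the ranges of $B^iP_{S_{T-i}}$ for $0\le i<\min\{n,T\}$. These are at most $N-1$ constraints. Then $x^\top W_Tx\le\sum_{i\ge n}\rho^{2i}$.

(c) Suppose that $\mathcal E_t\le a$ for all large $t$. Then $\|(BW_tB)^{-1}\|\le e^{\|G\|}a$, so
$$\det W_{t+1}\le e^{-sh_N}(1+e^{\|G\|}a)^s\det W_t .$$
Since $\det W_t\ge a^{-N}$ for all large $t$, we must have $1+e^{\|G\|}a\ge e^{h_N}$. ∎

## Appendix B. Proof of Theorem 3.3

Throughout, $\ell$ is large, $N\ge K\ge\ell^{50}$ and $h_N\le K\ell$. It follows that $T_1\le K\ell\le N^2$. Write $\varepsilon=\ell^{-23}$. The main task is to prove, for each fixed $k$, that
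$$\mathbb P\{\lambda_k(W_T)\le e^{-M}\}\le2\ell^{-7},\qquad M=h_k+2K\ell^{-4}. \tag{B.1}$$

The proof has three steps.

1. We bound from above the rate at which inputs remove expensive directions (B.1–B.2).
2. We bound this rate from below whenever expensive directions exist (B.3–B.4).
3. We compare the two bounds to get (B.1), and finish with Proposition 3.1(a) (B.5–B.6).

### B.1. Reduction and choice of a time

Let the columns of $Q\in\mathbb R^{N\times k}$ be orthonormal eigenvectors of $B$ for its $k$ eigenvalues of largest modulus. Put $B_k=Q^\top BQ$ and $G_k=Q^\top GQ$, so that $\det B_k^2=e^{-sh_k}$. For independent samples $S'_0,S'_1,\dots$ from $\mu$, let
$$X_t=\sum_{i=0}^{t-1}B_k^iQ^\top P_{S_i'}QB_k^i,\qquad \Lambda_t=\mathbb E\log\det(I+e^MX_t).$$
The matrices $X_t$ increase with $t$, and $X_T$ has the law of $Q^\top W_TQ$.

We have $X_{T_1}-X_{T_0}\preceq T_1B_k^{2T_0}$ and $e^M\rho^{2T_0}\le e^{-K/(2\ell)}$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so
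$$\Lambda_{T_1}-\Lambda_{T_0}\le\log(1+T_1e^M)+NT_1e^M\rho^{2T_0}\le2K\ell .$$
We may therefore fix $t\in[T_0,T_1)$ such that
$$\Lambda_{t+1}-\Lambda_t\le2\ell^3. \tag{B.2}$$

Let $V=B_kX_tB_k$ and $P=Q^\top P_SQ$, where $S\sim\mu$ is a fresh sample. Then $V+P$ has the law of $X_{t+1}$. Define
$$R_\tau(X)=(I+e^\tau X)^{-1},\qquad Y(\tau)=QR_\tau(V)Q^\top,$$
$$\beta(\tau)=\frac1N\mathbb E\operatorname{tr}R_\tau(V),\qquad J(\tau)=\frac1s\mathbb E\operatorname{tr}\big(R_\tau(V)-R_\tau(V+P)\big).$$
Thus $N\beta(\tau)$ is a smoothed count of the directions costing more than $e^\tau$, and $sJ(\tau)$ counts those removed by one input. The function $\beta$ is nonincreasing. Also $0\le J\le1$, because the difference of resolvents is a positive semidefinite contraction of rank at most $s$.

### B.2. Upper bounds on the removal rate

Since $\frac{d}{d\tau}\log\det(I+e^\tau X)=k-\operatorname{tr}R_\tau(X)$, we have
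$$s\int_{-\infty}^\tau J=\mathbb E\log\frac{\det(I+e^\tau(V+P))}{\det(I+e^\tau V)}=\mathbb E\log\det\big(I+e^\tau Y(\tau)_{SS}\big). \tag{B.3}$$
Moreover, $I+e^MV\succeq B_k(I+e^MX_t)B_k$. With (B.2), this yields
$$\int_{-\infty}^MJ\le h_k+2\ell^3. \tag{B.4}$$

Next write
$$sJ(\tau)=\mathbb E\operatorname{tr}\big(R_\tau(V)-R_\tau(X_t)\big)+\mathbb E\operatorname{tr}\big(R_\tau(X_t)-R_\tau(X_{t+1})\big).$$
The second term is nonnegative, and its integral over $(-\infty,M]$ is $\Lambda_{t+1}-\Lambda_t$. The first is at most $N(\beta(\tau)-\beta(\tau+\ell))$, because $\lambda_i(X_t)\le e^\ell\lambda_i(V)$ for every $i$. Integration gives
$$\int_\tau^MJ\le K\ell\,\beta(\tau)+2\ell^3/s\qquad(\tau\le M). \tag{B.5}$$

### B.3. Expensive directions are almost invariant

**Lemma B.1.** *For every $\tau$, $\ \mathbb E\|[Y(\tau),G]\|_F^2\le2\ell^3sJ(\tau)$.*

*Proof.* For $0\le\theta\le1$, put
$$Z_\theta=R_\tau\big(e^{-\theta G_k/2}X_te^{-\theta G_k/2}\big),\qquad F_\theta=Z_\theta G_k(I-Z_\theta).$$
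Direct calculation gives
$$\frac{dZ_\theta}{d\theta}=\frac{F_\theta+F_\theta^\top}2,\qquad [Z_\theta,G_k]=F_\theta-F_\theta^\top,$$
and therefore
$$\frac d{d\theta}\operatorname{tr}(Z_\theta G_k)=\|Z_\theta^{1/2}G_k(I-Z_\theta)^{1/2}\|_F^2\ge\|F_\theta\|_F^2 .$$
The spectrum of $G_k$ lies in $[0,\ell]$, so
$$\|[Z_1,G_k]\|_F\le2\|F_\theta\|_F+\ell\|Z_1-Z_\theta\|_F .$$
Average over $\theta$ and apply the Cauchy–Schwarz inequality:
$$\|[Z_1,G_k]\|_F^2\le(2+\ell)^2\int_0^1\|F_\theta\|_F^2\,d\theta\le2\ell^2\operatorname{tr}\big((Z_1-Z_0)G_k\big).$$

The matrices $Z_1$ and $R_\tau(V)$ are conjugate by $\operatorname{sign}(B_k)$, which commutes with $G_k$. Hence the left side equals $\|[Y(\tau),G]\|_F^2$. Also $Z_0\succeq R_\tau(X_{t+1})$ and $G_k\succeq0$, so
$$\mathbb E\operatorname{tr}\big((Z_1-Z_0)G_k\big)\le\mathbb E\operatorname{tr}\big((R_\tau(V)-R_\tau(V+P))G_k\big)\le\ell sJ(\tau).\qquad∎$$

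### B.4. A lower bound on the removal rate

**Lemma B.2.** *Let $\tau\ge0$ and $\tau'\ge\tau+3\ell$. If $\beta'=\beta(\tau')\ge\ell^{-7}/(2N)$, then*
$$\int_\tau^{\tau'}J\ge(\tau'-\tau-3\ell)\,\frac{(1-\varepsilon)^2\beta'^2}{\beta'^2+3\varepsilon\beta'+\ell^{-46}J(\tau')}. \tag{B.6}$$

*Proof.* Write $Y=Y(\tau')$. Let $\xi$ be a uniformly chosen eigenvalue of $Y_{SS}$, counted with multiplicity.

The matrix $e^\tau Y(\tau)=Q(e^{-\tau}I+V)^{-1}Q^\top$ increases with $\tau$ and is at most $e^\tau I$. Compare (B.3) at $\tau$ and $\tau'$, one ordered eigenvalue at a time. Every eigenvalue contributes a nonnegative amount. An eigenvalue of $Y_{SS}$ above $N^{-2}$ contributes at least $\tau'-\tau-\log(2N^2)$. Thus
$$\int_\tau^{\tau'}J\ge(\tau'-\tau-3\ell)\,\mathbb P(\xi>N^{-2}).$$

Since $S$ is balanced and independent of $Y$, we have $\mathbb E\xi=\beta'$. By (3.1), Lemma B.1 and $0\preceq Y\preceq I$,
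$$\mathbb E\xi^2\le\mathbb E(\operatorname{tr}Y/N)^2+\varepsilon\beta'+2\Gamma\ell^3J(\tau')/K .$$
Replacing one sample $S_i'$ changes $\operatorname{tr}Y$ by at most $s$. Indeed, both values lie within $s$ below the value obtained by deleting that term from $X_t$. McDiarmid's inequality gives
$$\mathbb P(\operatorname{tr}Y/N>\beta'+\varepsilon)\le e^{-2\varepsilon^2K^2/t}\le e^{-2\ell^3}\le\varepsilon\beta' .$$
Hence $\mathbb E(\operatorname{tr}Y/N)^2\le\beta'^2+2\varepsilon\beta'$, and $\mathbb E\xi^2$ is at most the denominator in (B.6). Finally $N^{-2}\le\varepsilon\beta'$, so the Paley–Zygmund inequality proves the claim. ∎

### B.5. Proof of (B.1)

Put $\tau_0=h_k+K\ell^{-4}$. We first show that $\beta(\tau_0)<\ell^{-17}$. Otherwise, apply (B.6) on $[0,\tau_0]$ and use $J\le1$ and $\tau_0\le2K\ell$:
$$\int_0^{\tau_0}J\ge(\tau_0-3\ell)(1-4\ell^{-6})\ge h_k+K\ell^{-4}-3\ell-8K\ell^{-5}.$$
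This contradicts (B.4).

Now let $\Delta=K\ell^{-6}$ and $\tau_0\le\tau\le M-2\Delta$. We claim that if $b=\beta(\tau)\ge\ell^{-7}/N$, then $\beta(\tau+2\Delta)\le b/2$. Suppose not. By (B.5),
$$\int_\tau^MJ\le3\ell^{10}Kb. \tag{B.7}$$
So some $\tau'\in[\tau+\Delta,\tau+2\Delta]$ has $J(\tau')\le3\ell^{16}b$. At this point $b/2\le\beta(\tau')\le b\le\ell^{-17}$. The fraction in (B.6) has numerator at least $b^2/5$ and denominator at most $2b\ell^{-17}$. Therefore
$$\int_\tau^{\tau'}J\ge\frac\Delta2\cdot\frac{b\ell^{17}}{10}=\frac{\ell^{11}Kb}{20},$$
which contradicts (B.7).

The interval $[\tau_0,M]$ contains $\lfloor\ell^2/2\rfloor>\log_2N$ steps of length $2\Delta$. Repeated halving gives $N\beta(M)<\ell^{-7}$. If $\lambda_{\min}(X_T)\le e^{-M}$, then $\lambda_{\min}(V)\le\lambda_{\min}(X_t)\le e^{-M}$, and so $\operatorname{tr}R_M(V)\ge1/2$. This has probability at most $2\ell^{-7}$. Since $\lambda_k(W_T)\ge\lambda_{\min}(Q^\top W_TQ)$, we obtain (B.1).

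### B.6. Completion of the proof

Write $a_k=-\log\lambda_k(W_T)$, a nondecreasing sequence. Apply (B.1) to $k=N$ and to the multiples of $\lceil N\ell^{-5}\rceil$. Since $0\le h_{k+1}-h_k\le\ell/s$, with probability at least $1-1/\ell$ we have
$$y_k:=h_k+3K\ell^{-4}-a_k\ge0\quad\text{for every }k.$$
This is one side of the theorem. On this event, Proposition 3.1(a) gives
$$\sum_ky_k\le3NK\ell^{-4}+3N\ell\le4NK\ell^{-4}. \tag{B.8}$$

Suppose that $a_k<h_k-K/\ell$ for some $k$. Since $a_k\ge-\log T\ge-2\ell$, we get $h_k\ge K/(2\ell)$, and hence $k\ge N/(2\ell^2)$. Every index $i$ with $0\le k-i<N/(2\ell^2)$ then satisfies $y_i\ge h_i-a_k\ge K/(2\ell)$. These indices contribute at least $NK/(4\ell^3)$ to the sum, contradicting (B.8). ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

Put
$$B=D^{-1/2}AD^{-1/2},\qquad \hat A=\frac A{\sqrt d},\qquad H=\frac{A-\mathbb EA}{\sqrt d},\qquad \tilde D=\frac D{Np}.$$
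Then
$$\sqrt\nu\,B=\tilde D^{-1/2}\hat A\tilde D^{-1/2},\qquad \hat A=H-\frac p{\sqrt d}I+\frac p{\sqrt d}\mathbf 1\mathbf 1^\top. \tag{C.1}$$

### C.1. Toolbox

We use the following known facts under (4.1).

- **(F1)** By Chernoff's bound, whp $\|\tilde D-I\|\le C\sqrt{\log N/d}$. All degrees are at most $2Np$ except with probability $Ne^{-Np/3}$.
- **(F2)** Whp $\|H\|\le2+o(1)$ [15]. Talagrand's inequality for convex Lipschitz functions then gives $\mathbb P(\|H\|>3)\le Ce^{-cd}$. When $\|H\|\le3$, at most one eigenvalue of $\hat A$ lies outside $[-4,4]$.
- **(F3)** The empirical spectral distribution of $H$, and hence of $\hat A$, converges in probability to the semicircle law. This is Wigner's theorem under the Lindeberg condition.
- **(F4)** Whp $\sigma_N(A)\ge N^{-C}$. Indeed, Basak and Rudelson [16] bound by $\delta^{1/5}+C(Np)^{-1/4}$ the probability that no vertex is isolated and
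$$\sigma_N(A)\le c\,\delta\exp\Big(-C\frac{\log(1/p)}{\log(Np)}\Big)\sqrt{p/N}.$$
 Take $\delta=1/N$.

By (F4), there is a constant $C_1\ge1$ such that whp $B$ is invertible and $\|G\|\le\ell$, where from now on $\ell=C_1\log N$.

Let $\omega_i$ be the spectral measure of $\hat A$ at the $i$th coordinate vector. The next lemma is a weak form of the local semicircle law.

**Lemma C.1.** *For $d^{-1/6}\le\eta\le1$,*
$$\mathbb E\sup_{|x|\le4}\omega_i([x-\eta,x+\eta])\le C\eta .$$

*Proof.* Let $\operatorname{Im}z=\eta$ and $|z|\le7$. Put $g_i=((H-z)^{-1})_{ii}$ and $m=N^{-1}\sum_i g_i$. The Schur complement formula reads
$$1/g_i=-z-v^\top(H^{(i)}-z)^{-1}v,$$
where $v$ is the off-diagonal part of column $i$ and is independent of the minor $H^{(i)}$.

The entries of $v$ are independent and centered, with variance $1/N$ and fourth moment at most $1/(Nd)$. Given $H^{(i)}$, the quadratic form therefore has variance at most $C/(d\eta^2)$. By interlacing, its conditional mean is within $C/(N\eta)$ of $m$. Thus $\delta_i=1+(z+m)g_i$ satisfies $\mathbb E|\delta_i|^2\le C/(d\eta^4)$, and so does the average $\bar\delta=1+(z+m)m$.

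If $|\bar\delta|\le1/2$, then $|z+m||m|\ge1/2$, which forces $|z+m|\ge1/16$. If also $|\delta_i|\le1$, then $|g_i|\le32$. Hence $\mathbb P(|g_i|>32)\le C/(d\eta^4)$.

Take $z=x+p/\sqrt d+\mathrm i\eta$ with $x$ in the grid $\eta\mathbb Z\cap[-4,4]$. Since $|g_i|\le1/\eta$ always,
$$\mathbb E\max_x|g_i|\le32+C/(d\eta^6)\le C .$$
By (C.1), the difference $(\hat A-x-\mathrm i\eta)^{-1}-(H-z)^{-1}$ has rank one and trace norm at most $2/\eta$. By symmetry of the vertices, its $i$th diagonal entry has mean modulus at most $2/(N\eta)$. Summing over the grid gives $\mathbb E\max_x|((\hat A-x-\mathrm i\eta)^{-1})_{ii}|\le C$. The lemma follows from
$$\omega_i([x-2\eta,x+2\eta])\le5\eta\operatorname{Im}((\hat A-x-\mathrm i\eta)^{-1})_{ii}.\qquad∎$$

The last tool is proved in Appendix D.

**Theorem C.2.** *Assume (4.1). For every balanced $\mu$, whp $(B,\mu)$ is $(\ell^{-23},\ell^{301})$-spreading.*

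### C.2. Proofs of the theorems

*The profile.* We claim that whp
$$h_k/K=\psi(k/N)+o(1)\quad\text{uniformly in }k. \tag{C.2}$$
By (C.1) and (F1), $\sqrt\nu\,\sigma_i(B)=(1+o(1))\sigma_i(\hat A)$ uniformly in $i$. It suffices to show that $\log\sigma_{\lceil yN\rceil}(\hat A)\to\log q(y)$ in $L^1(0,1)$, in probability.

Pointwise convergence follows from (F3). Large values contribute nothing in the limit, since $\sigma_1(\hat A)\le N$ and whp $\sigma_2(\hat A)\le4$. For small values, let $n(x)$ be the fraction of singular values that are at most $x$. Lemma C.1 gives $\mathbb E\,n(x)\le C\max\{x,d^{-1/6}\}$ for $x\le1$. For $\delta\le1$, the quantity
$$\frac1N\sum_i\log_+\frac\delta{\sigma_i(\hat A)}=\int_0^\delta\frac{n(x)}x\,dx$$
therefore has expectation at most $C\delta+Cd^{-1/6}\log N$ on the event in (F4). Letting $N\to\infty$ and then $\delta\to0$ proves (C.2).

*The horizon.* By (C.1), (F1) and (F2), whp $\rho\le(2+o(1))/\sqrt\nu$. Together with (C.2), this gives
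$$T_1\le K\Big(1+\frac{1+\log4+o(1)}{\log\nu}\Big)\le K\Big(1+\frac3{\log\nu}\Big).$$

*The normalization.* Since $\bar A=D^{-1/2}BD^{1/2}$, we have $\|B\|=1$ and
$$W_T(\bar A)=\tilde D^{-1/2}\Big(\sum_tB^{T-t}\tilde D^{1/2}P_{S_t}\tilde D^{1/2}B^{T-t}\Big)\tilde D^{-1/2}.$$
The diagonal matrix $\tilde D$ commutes with $P_{S_t}$. By (F1), corresponding eigenvalues of $W_T(\bar A)$ and $W_T(B)$ thus agree within a factor $1+o(1)$, for every schedule and horizon.

Now $K\ge\ell^{351}$ by (4.1). Theorems C.2 and 3.3, with (C.2), give (4.2). Summation gives (4.3), because $\psi$ is increasing and $\psi(1)=O(\log N)$. The three parts of Theorem 4.2 follow from the corresponding parts of Proposition 3.1, using (C.2), the bound on $\rho$, and $\|G\|+\log N=o(K)$. ∎

## Appendix D. Proof of Theorem C.2

Put $\kappa_{ij}=K\,\mathbb P(i,j\in S)$. Balance gives
$$\kappa_{ii}=1,\qquad0\le\kappa_{ij}=\kappa_{ji}\le1,\qquad\sum_i\kappa_{ij}=s .$$
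Let $\mathcal K$ be entrywise multiplication by $\kappa$. The left side of (3.1) is $\langle\mathcal KY,Y\rangle$, in the Frobenius inner product. Subtracting $(\operatorname{tr}Y/N)I$ from $Y$ lowers it by exactly $(\operatorname{tr}Y)^2/N$. We may therefore assume that $\operatorname{tr}Y=0$.

Set $\eta=\ell^{-50}$ and $L=\lceil\eta^{-3}\rceil$, and define
$$\varphi(x)=\frac{x^2-\mathrm i}{x^2+\mathrm i},\qquad U=\varphi(\hat A),\qquad\mathcal M(X)=\frac1L\sum_{n=0}^{L-1}U^nXU^{-n}.$$
The matrix $U$ is unitary. We show that whp
$$\|\mathcal M(\mathcal KY)\|_F^2\le C\eta\|Y\|_F^2\quad\text{for all real symmetric traceless }Y. \tag{D.1}$$
We prove this first in the mean and then uniformly in $Y$.

### D.1. The mean

For a deterministic real matrix $X$, let $\mathcal Q(X)=\mathbb E\|\mathcal M(X)\|_F^2$. This quadratic form is invariant under relabeling, and $0\le\mathcal Q(X)\le\|X\|_F^2$. For a matrix unit $E_{ij}$,
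$$\mathcal Q(E_{ij})=\mathbb E\iint\Big|\frac1L\sum_{n=0}^{L-1}\big(\varphi(x)\overline{\varphi(y)}\big)^n\Big|^2d\omega_i(x)\,d\omega_j(y).$$
The integrand is at most $1$. If $|x|,|y|\le4$ and $\big||x|-|y|\big|\ge\eta$, then $|\varphi(x)-\varphi(y)|\ge c\eta^2$, so the integrand is at most $C/(L^2\eta^4)\le C\eta^2$. The rest of $[-4,4]^2$ has expected mass at most $C\eta$, by Lemma C.1. Its complement has expected mass at most $C/N$, by (F2) and symmetry. Hence $\mathcal Q(E_{ij})\le C\eta$ for all $i,j$.

Decompose $\mathcal KY=X_1+X_2+X_3$ orthogonally, where

- $X_1$ is diagonal and traceless;
- $X_2$ is symmetric, with zero diagonal and zero row sums;
- $X_3$ has zero diagonal and off-diagonal entries $y_i+y_j$ for some $y\in\mathbb R^N$.

The first two spaces are the irreducible representations of the symmetric group of shapes $(N-1,1)$ and $(N-2,2)$. Their dimensions are $N-1$ and $N(N-3)/2$. On each, $\mathcal Q$ is a multiple of $\|\cdot\|_F^2$. Its traces on them are at most $\sum_i\mathcal Q(E_{ii})$ and $\sum_{i,j}\mathcal Q(E_{ij})$, respectively. Both multiples are thus at most $C\eta$.

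For the third part,
$$2(N-2)\|y\|^2\le\|X_3\|_F^2=\langle Y,\mathcal KX_3\rangle\le2\sqrt s\,\|y\|\,\|Y\|_F ,$$
so $\|X_3\|_F^2\le3\|Y\|_F^2/K$. Since $1/K\le\eta$, we conclude that
$$\mathcal Q(\mathcal KY)\le3\sum_{r=1}^3\mathcal Q(X_r)\le C\eta\|Y\|_F^2. \tag{D.2}$$

### D.2. Concentration

Consider the Hermitian operator $\mathcal T=\mathcal K^{1/2}\mathcal M^*\mathcal M\mathcal K^{1/2}$ on $\mathbb C^{N\times N}=\mathbb C^N\otimes\mathbb C^N$. It satisfies $0\preceq\mathcal T\preceq I$. By (D.2), estimate (D.1) follows once $\|\mathcal T-\mathbb E\mathcal T\|\le\eta$ whp.

A superscript $ab$ will mean that the pair $\{a,b\}$ has been flipped between edge and non-edge. Given $A$, let $w_{ab}\le\min\{1,p+A_{ab}\}$ be the probability that resampling this pair flips it. The matrix Efron–Stein inequality [17, Theorem 4.2] states that, for every integer $r\ge1$,
$$\big(\mathbb E\operatorname{tr}(\mathcal T-\mathbb E\mathcal T)^{2r}\big)^{1/(2r)}\le\sqrt{2(2r-1)}\,\big(\mathbb E\operatorname{tr}\mathcal V^r\big)^{1/(2r)},\qquad \mathcal V=\frac12\sum_{a<b}w_{ab}(\mathcal T-\mathcal T^{ab})^2. \tag{D.3}$$

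To bound $\mathcal V$, we use the following seminorm on families of operators:
$$[\![X_{ab}]\!]=\Big\|\sum_{a<b}w_{ab}X_{ab}X_{ab}^*\Big\|^{1/2}.$$
A common left factor costs at most its norm. Right factors, which may depend on $a,b$, cost at most their largest norm.

Suppose that all degrees are at most $2Np$, so that $\sum_{b\ne a}w_{ab}\le6d$. With $\Delta_{ab}=(E_{ab}+E_{ba})/\sqrt d$, we then have
$$[\![\Delta_{ab}\otimes I]\!]^2\le6. \tag{D.4}$$

The operator $\mathcal T$ is an average of operators $\mathcal K^{1/2}(F\otimes\bar F)\mathcal K^{1/2}$, where $F=U^n$ and $|n|<L$. With $\zeta=e^{-\mathrm i\pi/4}$,
$$\varphi(x)=1-\frac{\mathrm i}\zeta\Big(\frac1{x-\zeta}-\frac1{x+\zeta}\Big),$$
and $\varphi^{-1}=\bar\varphi$ on the real line. Telescoping and the resolvent identity give
$$\delta_{ab}:=F-F^{ab}=\pm\sum_{\alpha=1}^{2|n|}f_\alpha(\hat A)\,\Delta_{ab}\,g_\alpha(\hat A^{ab}). \tag{D.5}$$
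Up to unimodular constants, each $f_\alpha$ and $g_\alpha$ is a power of $\varphi$ times one function $(x-z)^{-1}$ with $z\in\{\pm\zeta,\pm\bar\zeta\}$. These functions are bounded by $\sqrt2$ on the real line, and $O(L)$ of them occur in total. The same identities show that
$$\|\delta_{ab}\|+\|g_\alpha(\hat A^{ab})-g_\alpha(\hat A)\|\le CL/\sqrt d .$$

Now expand
$$F\otimes\bar F-F^{ab}\otimes\bar F^{ab}=\delta_{ab}\otimes\bar F+F\otimes\bar\delta_{ab}-\delta_{ab}\otimes\bar\delta_{ab}.$$
By (D.4) and (D.5), the last term has seminorm at most $CL^2/\sqrt d$. Replacing $g_\alpha(\hat A^{ab})$ by $g_\alpha(\hat A)$ in the first two terms costs the same amount. Those two terms are exchanged by conjugating and swapping the tensor factors, which preserves $\mathcal K$. Therefore
$$\|\mathcal V\|^{1/2}\le\frac{CL^2}{\sqrt d}+CL\max_Z\,[\![(\Delta_{ab}Z\otimes I)\mathcal K^{1/2}]\!], \tag{D.6}$$
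where $Z$ runs over the matrices $g_\alpha(\hat A)$.

For such a $Z$, we have
$$(E_{ab}Z\otimes I)\,\mathcal K\,(E_{ab}Z\otimes I)^*=\sum_{i,j}\kappa_{ij}|Z_{bi}|^2\,E_{aa}\otimes E_{jj}.$$
Consequently,
$$[\![(\Delta_{ab}Z\otimes I)\mathcal K^{1/2}]\!]^2\le2\max_{a,j}\sum_i\kappa_{ij}\gamma_{ai},\qquad\gamma_{ai}=\frac1d\sum_{b\ne a}w_{ab}|Z_{bi}|^2. \tag{D.7}$$
Here $0\le\gamma_{ai}\le2/d$ and $\sum_i\gamma_{ai}\le12$.

Fix $a$ and $j$, and condition on the graph up to relabelings that fix $a$. This determines whether the degree bound holds. It also makes $(\gamma_{ai})_{i\ne a}$ a uniform permutation of a fixed list. Such a vector is negatively associated [18]. In particular, the mean of a product of nonnegative increasing functions of its coordinates is at most the product of their means. Using $e^x\le1+2x$ on $[0,1]$, we get the conditional bound
$$\mathbb E\exp\Big(\frac d2\sum_{i\ne a}\kappa_{ij}\gamma_{ai}\Big)\le\exp\Big(\frac{12ds}{N-1}\Big).$$
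Hence $\sum_i\kappa_{ij}\gamma_{ai}\le C(1/K+\log^3N/d)$, except with probability $e^{-\log^3N}$.

Take a union bound over $a,j,Z$, and use (F1), (D.6) and (D.7). Outside an event of probability $e^{-(\log^3N)/2}$,
$$\|\mathcal V\|\le v:=CL^4\Big(\frac1K+\frac{\log^3N}d\Big).$$
Always $\|\mathcal V\|\le N^2$, and $v\ge1/N$. For $r=\lceil\log N\rceil$ this gives $\mathbb E\operatorname{tr}\mathcal V^r\le2N^2v^r$. By (D.3) and (4.1),
$$\mathbb E\|\mathcal T-\mathbb E\mathcal T\|\le C\sqrt{v\log N}\le\eta^2 .$$
Markov's inequality completes the proof of (D.1).

### D.3. The spreading inequality

Let $a=\langle\mathcal KY,Y\rangle$. We have $\|\mathcal KY\|_F^2\le a$ and $\|Y-\mathcal M^*Y\|_F\le L\|[Y,U]\|_F$. By (D.1),
$$a=\langle\mathcal KY,Y-\mathcal M^*Y\rangle+\langle\mathcal M\mathcal KY,Y\rangle\le L\sqrt a\,\|[Y,U]\|_F+C\sqrt\eta\,\|Y\|_F^2 .$$
It follows that
$$a\le L^2\|[Y,U]\|_F^2+C\sqrt\eta\,\|Y\|_F^2. \tag{D.8}$$

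It remains to replace $U$ by $G$. By (C.1),
$$(\sqrt\nu B-z)^{-1}=\tilde D^{1/2}(\hat A-z\tilde D)^{-1}\tilde D^{1/2}.$$
Taking $z=\pm\zeta$ and using (F1) gives $\|U-\varphi(\sqrt\nu B)\|\le C\sqrt{\log N/d}$ whp. Further, $\varphi(\sqrt\nu B)=f(G)$, where
$$f(y)=\frac{\nu e^{-y}-\mathrm i}{\nu e^{-y}+\mathrm i},\qquad|f'(y)|=\frac{2\nu e^{-y}}{1+\nu^2e^{-2y}}\le1 .$$
Working in an eigenbasis of $G$ gives $\|[Y,f(G)]\|_F\le\|[Y,G]\|_F$. Substituting into (D.8),
$$a\le2L^2\|[Y,G]\|_F^2+C\Big(\sqrt\eta+\frac{L^2\log N}d\Big)\|Y\|_F^2\le\ell^{301}\|[Y,G]\|_F^2+\ell^{-23}\|Y\|_F^2 .$$
This is (3.1). ∎

## References

[1] G. Joseph, B. Nettasinghe, V. Krishnamurthy and P. K. Varshney, Controllability of network opinion in Erdős–Rényi graphs using sparse control inputs, *SIAM J. Control Optim.* 59 (2021).

[2] G. Joseph and C. R. Murthy, Controllability of linear dynamical systems under input sparsity constraints, *IEEE Trans. Automat. Control* 66 (2021).

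[3] K. P. V. S. Kondapi, C. Sriram, G. Joseph and C. R. Murthy, Sparse actuator scheduling for discrete-time linear dynamical systems, arXiv:2407.00385. See also arXiv:2506.18514.

[4] L. Ballotta, G. Joseph and I. R. Thete, Pointwise-sparse actuator scheduling for linear systems with controllability guarantee, arXiv:2407.12125.

[5] M. Siami, A. Olshevsky and A. Jadbabaie, Deterministic and randomized actuator scheduling with guaranteed performance bounds, *IEEE Trans. Automat. Control* 66 (2021).

[6] L. Huang, D. Needell and S. Tang, Robust recovery of bandlimited graph signals via randomized dynamical sampling, arXiv:2109.14079.

[7] F. Pasqualetti, S. Zampieri and F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014).

[8] G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu and A.-L. Barabási, Spectrum of controlling and observing complex networks, *Nature Physics* 11 (2015).

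[9] S. O'Rourke and B. Touri, Controllability of random systems: universality and minimal controllability, arXiv:1506.03125.

[10] V. M. Preciado and M. A. Rahimian, Controllability Gramian spectra of random networks, arXiv:1609.04727.

[11] G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004).

[12] R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146 (1991).

[13] N. Anantharaman and E. Le Masson, Quantum ergodicity on large regular graphs, *Duke Math. J.* 164 (2015).

[14] R. Bauerschmidt, A. Knowles and H.-T. Yau, Local semicircle law for random regular graphs, *Comm. Pure Appl. Math.* 70 (2017).

[15] V. H. Vu, Spectral norm of random matrices, *Combinatorica* 27 (2007).

[16] A. Basak and M. Rudelson, Sharp transition of the invertibility of the adjacency matrices of sparse random graphs, *Probab. Theory Related Fields* 180 (2021). Theorem 1.7 in the September 2018 version of arXiv:1809.08454.

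[17] D. Paulin, L. Mackey and J. A. Tropp, Efron–Stein inequalities for random matrices, *Ann. Probab.* 44 (2016).

[18] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.* 11 (1983).
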